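# Linear Contextual Bandit with Missing Covariates and Arbitrary Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for linear bandits with missing covariates usually rest on a model of the contexts, such as Gaussianity or low rank. Two difficulties arise without one: 1) no learner can match an oracle that sees the complete contexts, and 2) the arm is chosen after the missingness pattern is seen, so its covariates are no longer missing completely at random. We ask what it costs to compete with the best of $N$ policies that see the same incomplete data, when the contexts are arbitrary. The generic rate for $K$ arms is $\sqrt{KT\log N}$. We show that, apart from an additive cost of learning the reward parameter, $K$ can be replaced by $1/\zeta_{\min}$ for policies that score each arm separately, and by $\sqrt{K/\zeta_{\min}}$ for unrestricted policies. Here $\zeta_{\min}$ is the smallest sampling probability. Both replacements are optimal up to logarithms. Against unrestricted policies, the minimax regret thus grows as the fourth root of the number of arms.

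## 1. Introduction

In a linear contextual bandit, each of $K$ arms has a context $X_{t,i}\in\mathbb R^d$ and mean reward $X_{t,i}\beta^*$, where $\beta^*$ is unknown and $s$-sparse. Jang et al. [1] consider the case where covariate $j$ of each arm is observed only with probability $\zeta_j$. They estimate $\beta^*$ with the correction of Loh and Wainwright [2] and follow a *plug-in policy*, which ranks the arms by a linear score of their rescaled observed covariates.

They state a regret bound of order $\zeta_{\min}^{-2}\sqrt{s T\log(dT)}$ against the oracle that sees the complete contexts. No learner can achieve this. Take two arms, independent uniform covariates on $[-1,1]$, and $\beta^*=e_1$. With probability $(1-\zeta_1)^2$ the first covariate is missing in both arms, and the learner then loses $1/3$ on average. The benchmark must therefore be a policy that also sees incomplete data.

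This raises a question about the plug-in policies themselves. *Can one learn the best of them, or the best of any class of policies, with no model for the contexts and without paying for all $K$ arms?* The dependence on $K$ matters: the gene-probe study in [1] has thousands of arms and 72 covariates.

The obstacle is selection. Let $d=1$ and let every covariate equal 1. A plug-in policy with a positive coefficient picks an observed arm whenever one exists. The rescaled covariate of its arm then has mean $(1-(1-\zeta_1)^K)/\zeta_1$ instead of 1, so the usual correction is biased.

We remove this bias by deleting an observed entry and asking whether the policy would then choose that arm. The resulting estimate of a policy's mean context needs no pulls. Its variance depends on how many arms a single deletion can make the winner. Write $\zeta=\zeta_{\min}$. For $K\ge1/\zeta$ we obtain the following rates, up to logarithms and the cost of learning $\beta^*$.

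| Policy class | Generic bound [3] | This paper, upper and lower bound |
|---|---|---|
| Index policies, including plug-in policies | $\sqrt{KT\log N}$ | $\zeta^{-1/2}\sqrt{T\log N}$ |
| Unrestricted policies | $\sqrt{KT\log N}$ | $(K/\zeta)^{1/4}\sqrt{T\log N}$ |

The results are information-theoretic, and our learner is not computationally efficient.

### 1.1 Related Work

**Bandits with incomplete contexts:** Yun et al. [4] compete with the best linear rule under Gaussian noisy features and give a heuristic for other distributions. Kim et al. [5] compete with the Bayes policy for Gaussian features with missing entries. Dasarathy et al. [6] assume i.i.d. contexts in an incoherent low-rank subspace, and Yan et al. [7] use a pretrained imputation model. We allow any dependence across covariates, arms and rounds.

**Competing with a policy class:** To our knowledge, the best distribution-free guarantee available here is that of Exp4 [3], whose $\sqrt K$ factor is necessary for general bandits [8, 9]. Kocák et al. [10] replace $K$ by $1/r$ when each loss is revealed with probability $r$ *after* the action. Our policies see the mask before acting, and this is what produces the exponent $1/4$.

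**Techniques:** We use the information ratio of Russo and Van Roy [11] with minimax duality [12], and represent a policy by its mean context as in [13]. The deletion formula is a Bernoulli form of the Stein-type identities of Hudson [14]. Our information bound is in the spirit of the Margulis–Russo formula [15]. The lower bounds use the time blocks of [8], Talagrand's random DNF [16], and additive secret sharing [17].

## 2. Problem Setup

**Missing covariates:** In round $t\le T$ the learner sees a mask $U_t\in\{0,1\}^{K\times d}$ and $Z_t=X_t\odot U_t$. It pulls an arm $a_t$ and receives $\hat r_t=X_{t,a_t}\beta^*+\varepsilon_t$. We take $K,T\ge2$ and assume the following.

**A1 (Boundedness):** *The matrices $X_t\in[-1,1]^{K\times d}$ are fixed in advance and otherwise arbitrary. Also $\|\beta^*\|_1\le1$ and $\|\beta^*\|_0\le s$.*

**A2 (Missingness):** *The entries $U_{t,ij}$ are independent $\mathrm{Ber}(\zeta_j)$, with known $\zeta_j\ge\zeta>0$.*

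**A3 (Noise):** *The $\varepsilon_t$ are i.i.d. $N(0,1)$ and independent of the masks.*

Random contexts that are independent of the masks and noise are covered by conditioning.

**Policies and regret:** A policy is a sequence of maps $\pi_t(Z,U)\in[K]$. It is an *index policy* if
$$\pi_t(Z,U)=\arg\max_i f_{t,i}(Z_i,U_i),$$
where each score depends only on that arm's row and ties go to the smallest $i$. The plug-in policies of [1] have scores $(Z_i\oslash\boldsymbol\zeta)\vartheta$ with $\vartheta\in\mathbb R^d$. For a class $\Pi$ of at most $N$ policies, the regret is
$$R_T=\max_{\pi\in\Pi}\ \mathbb E\sum_{t=1}^T\big(X_{t,\pi_t(Z_t,U_t)}-X_{t,a_t}\big)\beta^*.$$

**Small perturbations:** Suppose every mean reward is changed by at most $\eta$, staying in $[-1,1]$, and the observed contexts are unchanged. By Pinsker's inequality, the law of the interaction moves by at most $\eta\sqrt T/2$ in total variation. Hence
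$$\text{the regret changes by at most }3\eta T^{3/2}.\tag{1}$$

Throughout, $C$ and $c$ denote positive absolute constants.

## 3. Policy evaluation with missing covariates

We fix a round and drop $t$. For weights $v\in\mathbb R^\Pi$, define $g=g^v\in\mathbb R^K$ by
$$g_i(U)=\sum_{\pi}v_\pi\mathbf 1\{\pi(X\odot U,U)=i\}.$$
Then $\|g\|_2\le\|g\|_1\le\|v\|_1$. We want to estimate the mean of $\sum_i g_i(U)X_{ij}$. For a single policy, this is the mean of covariate $j$ on the chosen arm.

### 3.1 The deletion estimator

Let $U^{ij}$ be $U$ with entry $(i,j)$ set to zero, and let $\rho_j=(1-\zeta_j)/\zeta_j$. The statistic
$$\hat\phi_j(v)=\sum_{i}U_{ij}X_{ij}\big[g_i(U)+\rho_j\,g_i(U^{ij})\big]$$
can be computed from $(Z,U)$.

**Lemma 3.1.** *For every fixed $X$, $\mathbb E\hat\phi_j(v)=\mathbb E\sum_ig_i(U)X_{ij}$. If $\Pi$ consists of index policies, then*
$$\mathbb E\hat\phi_j(v)^2\le2\rho_j\,\mathbb E\|g\|_2^2+10\|v\|_1^2.$$

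*Proof.* For any function $h$ of the mask, independence gives
$$\rho_j\mathbb E[U_{ij}h(U^{ij})]=\mathbb E[(1-U_{ij})h(U)].\tag{2}$$
This proves unbiasedness.

Let $\Psi=\rho_j\sum_iU_{ij}X_{ij}g_i(U^{ij})$, so that $|\hat\phi_j-\Psi|\le\|v\|_1$. By (2), the diagonal terms of $\mathbb E\Psi^2$ sum to at most $\rho_j\mathbb E\|g\|_2^2$. Writing policies as functions of the mask, the off-diagonal terms sum to at most
$$\sum_{\pi,\pi'}|v_\pi v_{\pi'}|\ \rho_j^2\sum_{i\ne k}\mathbb E\big[U_{ij}U_{kj}\mathbf 1\{\pi(U^{ij})=i,\ \pi'(U^{kj})=k\}\big].$$

Suppose the indicator equals 1, and delete both $(i,j)$ and $(k,j)$. A deletion changes the score of only one arm. So $i$ is now among the top two arms of $\pi$, and $k$ is among the top two of $\pi'$. Any mask admits at most four such pairs $(i,k)$. Applying (2) twice, the factor multiplying $|v_\pi v_{\pi'}|$ is at most 4.

Thus $\mathbb E\Psi^2\le\rho_j\mathbb E\|g\|_2^2+4\|v\|_1^2$, and the claim follows. ∎

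### 3.2 Dependence on the context distribution

We first make the problem finite. Round the entries of $X$ toward zero to multiples of $1/T$. The *type* of $X$ consists of the rounded matrix and the table of actions $\pi(X\odot u,u)$, over all $\pi\in\Pi$ and all masks $u$. There are finitely many types.

The *record* $Y_u$ consists of $u$, the rounded entries that $u$ reveals, and the part of the table with masks $u'\le u$. The learner can compute $Y=Y_U$, and $Y_u$ determines $Y_{u'}$ whenever $u'\le u$.

From here through the proof of Theorem 5.1, $X_{ij}$ denotes the rounded entry, while policies still act on unrounded data. Lemma 3.1 remains valid because it uses only $|X_{ij}|\le1$. Moreover, $g$ and $\hat\phi_j$ are functions of $Y$.

For a distribution $p$ on types, let $\phi^p_j(v)=\mathbb E_p\sum_ig_iX_{ij}$. Let $D(p,q)$ be the Kullback–Leibler divergence between the laws of $Y$ under $p$ and $q$. With $\ell=\log(KT/\zeta)$, define the *effective number of arms*
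$$V=\begin{cases}1/\zeta&\text{if $\Pi$ consists of index policies},\\ \sqrt{K\ell/\zeta}+\ell/\zeta&\text{otherwise}.\end{cases}\tag{3}$$

**Lemma 3.2.** *If $p\ll q$ and $D=D(p,q)\le1/V$, then for all $j$ and $v$,*
$$|\phi_j^p(v)-\phi_j^q(v)|\le C\sqrt{D\,\big(V\,\mathbb E_q\|g\|_2^2+\|v\|_1^2\big)}+2\|v\|_1/T.$$

*Proof.* Let $H^2=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2\le D$, where $y$ ranges over records. The triangle inequality gives $(\mathbb E_p\|g\|_2^2)^{1/2}\le(\mathbb E_q\|g\|_2^2)^{1/2}+\|v\|_1H$. Since $VD\le1$,
$$V\,\mathbb E_p\|g\|_2^2\le2V\,\mathbb E_q\|g\|_2^2+2\|v\|_1^2.\tag{4}$$

*Index policies.* By Cauchy–Schwarz,
$$|\mathbb E_p\hat\phi_j-\mathbb E_q\hat\phi_j|\le H\big(2\mathbb E_p\hat\phi_j^2+2\mathbb E_q\hat\phi_j^2\big)^{1/2}.$$
Lemma 3.1 and (4) finish this case.

*Unrestricted policies.* Put $x_i^p=\mathbb E_p[X_{ij}\mid Y]$ and $\Delta_i=x_i^p-x_i^q$. Note that $\Delta_i=0$ when entry $(i,j)$ is observed. We have
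$$\phi_j^p(v)-\phi_j^q(v)=\mathbb E_p\sum_ig_i\Delta_i+(\mathbb E_p-\mathbb E_q)\sum_ig_ix_i^q.\tag{5}$$
By Pinsker's inequality, the last term is at most $\|v\|_1\sqrt{2D}$ in absolute value.

Let $F(u)$ be the divergence between the laws of $Y_u$ under $p$ and $q$. Then $F$ is nonnegative and nondecreasing, and $D=\mathbb EF(U)$. If $u_{ij}=0$, the chain rule and Pinsker's inequality give
$$\mathbb E_p[\Delta_i^2\mid U=u]\le2\big(F(u+e_{ij})-F(u)\big).$$

Let $n\sim\mathrm{Bin}(K,\zeta_j)$ count the observed entries in column $j$. Let $f(k)$ be the mean of $F(U)$ when that column is uniform with $k$ ones. Revealing a uniformly chosen missing entry takes the uniform law at level $k$ to the uniform law at level $k+1$. Hence
$$\mathbb E_p\big[\|\Delta\|_2^2\mid n=k\big]\le2(K-k)\big(f(k+1)-f(k)\big),\tag{6}$$
while
$$D=\mathbb Ef(n)\ge\sum_{k<K}\mathbb P(n>k)\big(f(k+1)-f(k)\big).\tag{7}$$

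Call $k$ *regular* if $\mathbb P(n>k)\ge e^{-\ell}$. For $0<\lambda\le1$ we have $\mathbb Ee^{\lambda(n-K\zeta_j)}\le e^{K\zeta_j\lambda^2}$. For regular $k$, Jensen's inequality therefore gives
$$\mathbb E[n-K\zeta_j\mid n>k]\le\min_{0<\lambda\le1}\big(\ell/\lambda+K\zeta_j\lambda\big)\le2\sqrt{K\zeta_j\ell}+2\ell.$$
The binomial distribution satisfies the identity
$$\zeta_j(K-k)\mathbb P(n=k)=\mathbb E[(n-K\zeta_j)\mathbf 1\{n>k\}].$$
So $(K-k)\mathbb P(n=k)\le2V\,\mathbb P(n>k)$ for regular $k$. Combining this with (6) and (7),
$$\mathbb E_p\big[\|\Delta\|_2^2\,\mathbf 1\{n\text{ regular}\}\big]\le4VD.$$
By Cauchy–Schwarz, regular levels contribute at most $2(VD\,\mathbb E_p\|g\|_2^2)^{1/2}$ to the first term of (5).

Let $k_0$ be the smallest irregular level. If $k_0=K$, nothing remains, since $\Delta=0$ at that level. Otherwise $\mathbb P(n=k_0)\le K\rho_j\mathbb P(n=k_0+1)$, so
$$\mathbb P(n\ge k_0)\le(1+K\rho_j)e^{-\ell}\le1/T.$$
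Irregular levels thus contribute at most $2\|v\|_1/T$. Now apply (4). ∎

## 4. Algorithm

Round $\beta^*$ toward zero to multiples of $1/(sT)$. The rounded vector lies in a set of size at most $\binom ds(2sT+1)^s\le(9dT)^s$. The two roundings change each mean reward by at most $2/T$, so by (1) they cost at most $6\sqrt T$ in regret.

An *environment* consists of a rounded parameter $\beta$, a sequence of $T$ types, and a comparator $\pi^*\in\Pi$. There are finitely many environments.

> **Algorithm 1: Posterior sampling of policies**
>
> **Input:** a prior on environments.
>
> For $t=1,\dots,T$:
> 1. Draw $\tilde\pi$ from the posterior distribution of $\pi^*$.
> 2. Observe $(Z_t,U_t)$ and pull $a_t=\tilde\pi_t(Z_t,U_t)$.
> 3. Update the posterior with the record $Y_t$ and the reward $\hat r_t$.

The policy is drawn before the mask is seen. The update uses all $K$ arms, together with each policy's response to deletions.

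The regret vectors of randomized learners form a convex subset of a finite-dimensional space. The minimax theorem therefore applies: if Algorithm 1 has Bayes regret at most $B$ for every prior, then some learner has regret at most $B+1$ in every environment.

## 5. Regret analysis under missing data

**Theorem 5.1 (Upper bound).** *Suppose A1–A3 hold, and let $V$ be as in (3). For every class of at most $N$ policies, there is a learner with*
$$R_T\le C\sqrt{VT\log N}+C\sqrt{(d+V)\,sT\log(9dT)}.$$

**Theorem 5.2 (Lower bound).** *Let all sampling probabilities equal $\zeta\le1/2$. Let $K\ge1/\zeta$, $N\ge K$ and $T\ge2K\log N$. The following hold even if $\beta^*$ is known.*

*(a) There is a class of at most $N$ index policies against which every learner, on some context sequence, has*
$$R_T\ge c\sqrt{\frac{T\log N}{\zeta\log(1/\zeta)}}.$$

*(b) If $d\ge s\ge C\log K$, there is a class of at most $N$ policies against which every learner, on some context sequence, has*
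$$R_T\ge c\,(K/\zeta)^{1/4}\,\frac{\sqrt{T\log N}}{\log^2K}.$$

When $\log N\ge s$, the upper bound is $\tilde O(\sqrt{sdT}+\sqrt{VT\log N})$. The first term is the known minimax order for sparse linear bandits with complete contexts and unrestricted action sets [18, 19]. The second is an additive price of missingness, which Theorem 5.2 shows to be unavoidable. The two theorems match up to logarithms whenever also $sd\le V\log N$.

*Proof of Theorem 5.1.* Fix a prior and a round, and condition on the past. Let $\nu$ be the law of $\pi^*$. Let $q$, $q_\beta$ and $q_{\beta,\pi^*}$ be the law of the current type, and its conditional laws given $\beta$ and given $(\beta,\pi^*)$. Write $\phi^p(\pi)\in\mathbb R^d$ for $\phi^p(e_\pi)$, and set
$$\bar r(\pi)=\mathbb E\big[\beta^\top\phi^{q_\beta}(\pi)\big],\qquad h_\beta(\pi)=\beta^\top\phi^{q_\beta}(\pi)-\bar r(\pi).$$
The learner's expected reward is $\mathbb E\bar r(\pi^*)$. The regret in this round is therefore
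$$\mathbb E\big[\beta^\top(\phi^{q_{\beta,\pi^*}}-\phi^{q_\beta})(\pi^*)\big]+\mathbb E\,h_\beta(\pi^*).\tag{8}$$

*Step 1: learning the policy.* Apply Lemma 3.2 with $v=e_{\pi^*}$. If the divergence $D$ exceeds $1/V$, use instead the trivial bound $2\le2\sqrt{VD}$. Since $\|\beta\|_1\le1$, Jensen's inequality bounds the first term of (8) by
$$C\sqrt{V\,I(\pi^*;Y\mid\beta)}+2/T.$$

*Step 2: a projection.* Let $Q$ be the orthogonal projection in $L^2(\nu)$ onto the span of $\phi_1^q,\dots,\phi_d^q,\bar r$. Write $Qh(\pi)=\sum_{\pi'}\nu(\pi')Q(\pi,\pi')h(\pi')$. Then
$$\sum_{\pi'}\nu(\pi')Q(\pi,\pi')^2=Q(\pi,\pi),\qquad\mathbb E\,Q(\pi^*,\pi^*)\le d+1.$$

The reward of a fixed policy is sub-Gaussian with variance proxy 2. The Donsker–Varadhan inequality then gives $\mathbb E\|h_\beta\|_{L^2(\nu)}^2\le4I(\beta;\hat r\mid\tilde\pi)$. By Cauchy–Schwarz,
$$\mathbb E|Qh_\beta(\pi^*)|\le2\sqrt{(d+1)\,I(\beta;\hat r\mid\tilde\pi)}.\tag{9}$$

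*Step 3: the residual.* Let $v^\pi=e_\pi-\sum_{\pi'}\nu(\pi')Q(\pi,\pi')e_{\pi'}$, and write $g^\pi=g^{v^\pi}$. The function $\beta^\top\phi^q-\bar r$ lies in the range of $Q$, so
$$(h_\beta-Qh_\beta)(\pi)=\beta^\top(\phi^{q_\beta}-\phi^q)(v^\pi).$$

We need two bounds on these weights. First, $\|v^\pi\|_1\le1+\sqrt{Q(\pi,\pi)}$, so $\mathbb E\|v^{\pi^*}\|_1^2\le2d+4$. Second, for each record and each arm $i$, the function $\pi\mapsto g_i^\pi$ is the projection residual of $\pi\mapsto\mathbf 1\{\pi\text{ picks }i\}$. Taking a residual does not increase the $L^2(\nu)$ norm. Summing over $i$,
$$\sum_\pi\nu(\pi)\|g^\pi\|_2^2\le1\quad\text{for every record.}$$

Put $D_\beta=D(q_\beta,q)$, so that $\mathbb ED_\beta=I(\beta;Y)$. On $\{D_\beta\le1/V\}$, apply Lemma 3.2 to the residual. On the complement, use $|h_\beta|\le2\le2\sqrt{VD_\beta}$. Cauchy–Schwarz and (9) then give
$$\mathbb E\,h_\beta(\pi^*)\le2\sqrt{(d+1)I(\beta;\hat r\mid\tilde\pi)}+C\sqrt{(d+V)I(\beta;Y)}+C\sqrt d/T.$$

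*Step 4: summing over rounds.* By the chain rule, the expected sum over rounds of $I(\pi^*;Y\mid\beta)$ is at most $\log N$. The expected sums of $I(\beta;Y)$ and of $I(\beta;\hat r\mid\tilde\pi)$ are each at most $s\log(9dT)$. Cauchy–Schwarz over rounds gives the stated bound on the Bayes regret. The reduction in Section 4 completes the proof. ∎

For i.i.d. contexts, the theorem extends to the whole family of sparse plug-in policies.

**Corollary 5.3 (Plug-in policies).** *Suppose the matrices $X_t$ are i.i.d. with any law on $[-1,1]^{K\times d}$. There is a learner whose expected regret against every plug-in policy with $\|\vartheta\|_0\le s$ is at most*
$$C\sqrt{sT(d+1/\zeta)\log(dKT)}.$$

*Proof.* Let $L=s\log(dKT)$ and $n=\lceil\sqrt{TL}\rceil$. We may assume $n<T$. Play arbitrarily for $n$ rounds.

Given the support of $\vartheta$, its actions in these rounds are determined by the signs of $n\binom K2$ linear forms in $s$ variables. Hence at most $(dnK^2)^s$ action sequences occur. Keep one policy for each, and apply Theorem 5.1 to this class for the remaining rounds.

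A fixed plug-in policy agrees with its representative on the first $n$ rounds. By the Vapnik–Chervonenkis bound for consistent hypotheses [20], the two disagree on a fresh round with expected probability $O(L/n)$. The additional regret is $O(n+TL/n)=O(\sqrt{TL})$. ∎

No compatibility, symmetry or balanced covariance condition is needed.

## 6. Hard instances

Both parts of Theorem 5.2 use the following reduction. In it, $P_\theta$ also denotes the law of an interaction whose rounds are drawn independently from $P_\theta$.

**Lemma 6.1.** *Fix $2\le m\le K$, $p_0\in(0,1]$, $\gamma>0$ and $\Lambda\ge1$. Suppose that for each $\epsilon\in(0,1/2]$ there are context laws $P_0,\dots,P_m$ and policies $\pi_1,\dots,\pi_m$. Suppose that, for every learner and every round, there are observable events $A_\theta$ such that:*

*(i) under $P_\theta$, the round's expected regret against $\pi_\theta$ is at least $\gamma\epsilon\,(p_0-P_\theta(A_\theta))$;*

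*(ii) $\frac1m\sum_{\theta=1}^mP_0(A_\theta)\le p_0/2$;*

*(iii) the round adds at most $\Lambda\epsilon^2$ to $\sum_{\theta=1}^m\mathrm{KL}(P_0\|P_\theta)$.*

*If $N\ge K$ and $T\ge2K\log N$, then some class of at most $N$ policies forces regret at least*
$$c\,p_0^2\gamma\sqrt{\frac{mT\log N}{\Lambda\log m}}.$$

*Proof.* Use $J=\lfloor\log N/\log m\rfloor$ blocks of length $n=\lfloor T/J\rfloor\ge m$, and set any leftover contexts to zero. Draw an independent uniform $\theta$ for each block. The class consists of the $m^J$ policies that follow one $\pi_\theta$ in each block.

Take $\epsilon=\frac{p_0}4\sqrt{m/(n\Lambda)}$. In each round of a block, Pinsker's and Jensen's inequalities give
$$\frac1m\sum_\theta P_\theta(A_\theta)\le\frac{p_0}2+\sqrt{\frac{n\Lambda\epsilon^2}{2m}}\le\frac{3p_0}4.$$
So each block contributes at least $n\gamma\epsilon p_0/4$ to the Bayes regret. Sum over blocks. ∎

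Below we use that the divergence of a fair sign from a sign of mean $\epsilon$ is $-\frac12\log(1-\epsilon^2)\le\epsilon^2$.

### 6.1 Index policies

Let $\beta^*=e_1$ and $m=\lfloor1/\zeta\rfloor$. For $i\le m$, the entries $X_{i1}$ are independent signs with mean $\epsilon\mathbf 1\{i=\theta\}$. The other arms have $X_{i1}=-1$, and all other covariates are zero. The policy $\pi_\theta$ maximizes the conditional mean reward, and it is an index policy.

Let $G$ be the event that the first covariate is missing in all of the first $m$ arms. Then $p_0=\mathbb P(G)\ge1/4$. On $G$, every arm other than $\theta$ loses at least $\epsilon$. So (i) and (ii) hold with $\gamma=1$ and $A_\theta=G\cap\{a_t=\theta\}$.

The round is informative about $\theta$ only if $X_{\theta1}$ is observed or arm $\theta$ is pulled. So (iii) holds with $\Lambda=2\ge m\zeta+1$. This proves Theorem 5.2(a).

### 6.2 Unrestricted policies

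The idea is to hide $m\asymp\sqrt{K/\zeta}$ families of parity checks in the contexts. Each family typically has a check with exactly one missing entry, which a policy can use to predict that entry. Testing a family from the contexts requires a fully observed check, and all families together supply only $O(1)$ of those per round.

Put $\mu=\zeta K$. If $\mu$ is below a large absolute constant, then $\sqrt{K/\zeta}=O(1/\zeta)$ and (b) follows from (a). Otherwise set
$$w=\lfloor\sqrt\mu/8\rfloor,\qquad m=\lfloor w/(8\zeta)\rfloor,\qquad M=\lceil1/(w\zeta^{w-1})\rceil.$$
Then $m\asymp\sqrt{K/\zeta}$, $m\le K$, and $1\le Mw\zeta^{w-1}\le2$. Let $b$ be the smallest odd integer at least $72\log(16K)$. Let $\beta^*$ equal $1/(b+1)$ on the first $b+1$ covariates, and set all other covariates and coefficients to zero.

**Construction:** The following objects are drawn independently in each round.

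1. *Terms.* For each label in $[m]$, draw $M$ independent uniform tuples $S\in[K]^w$.
2. *Bonuses.* Covariates $2,\dots,b+1$ of arm $i$ are uniform among sign vectors with sum $\pm1$. Call their sum $B_i$.
3. *Checks.* Draw a fair sign $\sigma_i$ for each arm and a sign $\xi_S$ for each term. Under $P_\theta$, the sign $\xi_S$ has mean $\epsilon$ if $S$ has label $\theta$, and mean 0 otherwise. Put $\chi_S=\xi_S\prod_{l=1}^w\sigma_{S_l}$.
4. *Shares.* For each term $S$ and position $l$, split the message $(\chi_S,B_{S_l})$ into $w-1$ shares. The shares are uniform in $\{\pm1\}^2$ subject to their product being the message. Give one share to the arm in each position other than $l$.

Set $X_{i1}=\sigma_i/4+\eta_i$, where the digits of $\eta_i$ encode the shares held by arm $i$. We can make $\eta_i$ arbitrarily small. By (1), we may therefore take the mean reward to be $(B_i+\sigma_i/4)/(b+1)$.

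The terms of all rounds are disclosed to the learner and to the policies. We bound the Bayes regret on average over the terms, so some fixed choice of terms attains the bound. The policy $\pi_\theta$ maximizes the conditional mean reward under $P_\theta$.

Call a position of a term *missing* if its arm's first covariate is missing. A term is *complete* if it has no missing position. It is *open at $i$* if it has exactly one missing position, and that position holds arm $i$.

The observed shares reveal all messages of complete terms, and the message $(\chi_S,B_i)$ of each term open at $i$. Otherwise they are independent noise. For a term open at $i$, the learner can thus compute $y_S=\xi_S\sigma_i$. Let $A_\theta$ be the event that some term with label $\theta$ is open at $a_t$.

**Counting terms:** Let $k$ be the number of observed first covariates, and put $x=k/\mu$. For $0\le r\le2w$,
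$$\mathbb Ex^r\le\mathbb Ee^{r(x-1)}\le e^{r^2/\mu}\le2.$$
Given the mask, the terms are independent. Each is complete with probability $\alpha=(\zeta x)^w$, and open at a given missing arm with probability $\lambda=w(\zeta x)^{w-1}/K$. Hence
$$mM\alpha\le x^w/4,\qquad x^{w-1}\le KM\lambda\le2x^{w-1}.\tag{10}$$
This has three consequences.

- The expected number of complete terms is at most $1/2$.
- Call an open term *paired* if another term with the same label is open at the same arm. The expected number of paired terms is at most $\mathbb E[mK(M\lambda)^2]\le8$.
- Let $W$ be the largest number of terms open at one arm. Given the mask, each such count is binomial with mean at most $2x^{w-1}$. Bounding $e^W$ by the sum of the exponentials gives $\mathbb EW\le\log K+2(e-1)\mathbb Ex^{w-1}\le\log K+7$.

**Condition (iii):** Fix $\theta$. Add to the data all bonuses, and the sign $\sigma_i$ of every arm at which a paired term with label $\theta$ is open. After the action, add $\sigma_{a_t}$. This can only increase the divergence, and the reward then carries no further information.

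Checks with other labels are independent fair signs under both $P_0$ and $P_\theta$. Among terms with label $\theta$, the data disclose $\xi_S$ for each complete or paired term.

The remaining open terms with that label are open at distinct arms with undisclosed signs. Their values $y_S$ are therefore fair and independent of the $\xi_S$ under both laws. Revealing $\sigma_{a_t}$ discloses at most one more $\xi_S$, and only on $A_\theta$.

Each disclosed $\xi_S$ contributes at most $\epsilon^2$. Since $\sum_\theta\mathbf 1_{A_\theta}\le W$, condition (iii) holds with $\Lambda=\log K+16$.

**Condition (i):** Let $G$ be the intersection of the following four observable events.

1. *$|k-\mu|\le2\sqrt\mu$.* This has probability at least $3/4$. It implies $x^{w-1},x^w\in[3/4,4/3]$ and $K-k\ge K/4$.

2. *No term is complete, and exactly one term $S$ with label $\theta$ is open, say at $i^*$.* Put $\lambda'=(K-k)\lambda$. On event 1, (10) gives $M\lambda'\in[3/16,8/3]$ and $mM\alpha\le1/3$. As $M$ is large, $\lambda'+\alpha\le1/2$. The conditional probability of this event is then
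$$M\lambda'(1-\lambda'-\alpha)^{M-1}(1-\alpha)^{(m-1)M}\ge\tfrac3{16}e^{-6}.$$

3. *$B_{i^*}=y_S=1$.* This has conditional probability $1/4$.

4. *For every arm $i$, the mean of $B_i$ given its own observed bonus covariates is at most $1/2$.* Appending $-B_i$ to the bonus covariates gives a uniform balanced sign vector. So if $o$ of them are observed and they sum to $u$, this mean is $u/(b+1-o)$. It is at most $1/2$ when $o\le2b/3$ and $u\le b/6$. By Hoeffding's inequalities, including the one for sampling without replacement [21], this fails for some arm with probability at most $2Ke^{-b/72}\le1/8$. Given events 1–3, it fails with probability at most $1/4$.

Thus $P_\theta(G)\ge p_0$ for an absolute constant $p_0>0$. On $G$, the conditional mean of $B_i+\sigma_i/4$ under $P_\theta$ is:

- exactly $1+\epsilon/4$ at $i^*$;
- at most $1$ at any other arm where a term is open, because its sign is missing and has conditional mean zero;
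- at most $1/2+1/4$ at every remaining arm.

The conditional regret against $\pi_\theta$ is always nonnegative. On $G\setminus A_\theta$ it is at least $\gamma\epsilon$, where $\gamma=1/(4(b+1))$. This is condition (i).

**Condition (ii):** We have $\frac1m\sum_\theta P_0(A_\theta)\le(\log K+7)/m$. This is at most $p_0/2$ when $\mu$ is large, since $m\ge c\sqrt K$ and $K\ge\mu$.

Finally, $1/\gamma$, $\Lambda$ and $\log m$ are all $O(\log K)$. Lemma 6.1 now gives Theorem 5.2(b). ∎

## 7. Conclusion

When covariates are missing completely at random, a policy can be evaluated by rerunning it on data with further entries deleted. This allows policy learning with no model for the contexts. The effective number of arms is $1/\zeta_{\min}$ for index policies and $\sqrt{K/\zeta_{\min}}$ for unrestricted policies, and neither can be improved beyond logarithms.

Open directions include 1) an efficient learner given an optimization oracle for the policy class, 2) unknown sampling probabilities, and 3) diversity conditions on the masked contexts under which the factor $d$ in Corollary 5.3 can be reduced to $\log d$.

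## References

[1] B. Jang, J. Nepper, M. Chevrette, J. Handelsman, A. O. Hero III. High dimensional stochastic linear contextual bandit with missing covariates. arXiv:2207.11165, 2022.

[2] P.-L. Loh, M. J. Wainwright. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Ann. Statist.*, 2012.

[3] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

[4] S.-Y. Yun, J. H. Nam, S. Mo, J. Shin. Contextual multi-armed bandits under feature uncertainty. arXiv:1703.01347, 2017.

[5] J. Kim, S.-Y. Yun, M. Jeong, J. Nam, J. Shin, R. Combes. Contextual linear bandits under noisy features: towards Bayesian oracles. *AISTATS*, 2023.

[6] G. Dasarathy, V. Gattani, L. Jain. Stochastic linear bandits with partially observed actions. arXiv:2607.08971, 2026.

[7] H. Yan, H. Zhang, Y. Guo. Learning with incomplete context: linear contextual bandits with pretrained imputation. arXiv:2510.09908, 2025.

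[8] Y. Seldin, G. Lugosi. A lower bound for multi-armed bandits with expert advice. *EWRL*, 2016.

[9] Z. Chase, S. Ito, I. Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257, 2025.

[10] T. Kocák, G. Neu, M. Valko. Online learning with Erdős–Rényi side-observation graphs. *UAI*, 2016.

[11] D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.

[12] S. Bubeck, O. Dekel, T. Koren, Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*, 2015.

[13] O. Hanna, L. Yang, C. Fragouli. Contexts can be cheap: solving stochastic contextual bandits with linear bandit algorithms. *COLT*, 2023.

[14] H. M. Hudson. A natural identity for exponential families with applications in multiparameter estimation. *Ann. Statist.*, 1978.

[15] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

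[16] M. Talagrand. How much are increasing sets positively correlated? *Combinatorica*, 1996.

[17] M. Ito, A. Saito, T. Nishizeki. Secret sharing scheme realizing general access structure. *IEEE Globecom*, 1987.

[18] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Online-to-confidence-set conversions and application to sparse stochastic bandits. *AISTATS*, 2012.

[19] T. Lattimore, C. Szepesvári. *Bandit Algorithms*, Chapters 23–24. Cambridge University Press, 2020.

[20] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.

[21] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
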